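\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{On the Asynchronous Cognitive Multiple Access Channel: A Single-Letter Capacity Region to Within $O(1/D)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the two-user asynchronous cognitive multiple access channel (ACMAC), in which one encoder knows the message of the other and their relative delay is an unknown member of a set of $D$ consecutive integers. Yemini, Somekh-Baruch and Leshem characterized its capacity region by a multi-letter limit. For finite alphabets we prove that a single-letter region lies within $40|\cX_1||\cY|/D$ nats of the capacity region. The order $1/D$ of this gap is exact whenever an explicit variance is positive, as it is for the binary adder channel. We deduce an $n$-letter approximation whose error is $O(n^{-1/2})$ uniformly in $D$. Some error is unavoidable: for each $D\ge2$, no finite-letter formula with bounded auxiliary alphabets gives the capacity region of all channels with input alphabets of sizes $4$ and $6$ and an output alphabet of size $4$. The same results hold when the informed encoder knows only the other user's codeword. Finally, we determine the capacity region of the Gaussian ACMAC for every $D$, with an explicit water-filling solution for two delays.
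\end{abstract}

\section{Introduction}

A cognitive transmitter that knows the message of a licensed user can correlate its signal with that user's signal, to the benefit of both \cite{Devroye}. The simplest model of this situation is the multiple access channel (MAC) in which one encoder knows both messages. When the encoders are synchronized, its capacity region follows from the work of Slepian and Wolf \cite{SW}. Correlation is useful, however, only if the correlated symbols meet in the channel, so its value depends on how well the relative timing is known.

Asynchronism was first studied for the MAC with independent messages. Cover, McEliece and Posner \cite{CMP} showed that bounded delays cause no loss, and Hui and Humblet \cite{HH} showed that unrestricted delays remove time sharing. Verd\'u \cite{Verdu} solved the symbol-asynchronous Gaussian MAC by spectral methods. For correlated sources on Gaussian channels, Saffar, Badiei Khuzani and Mitran \cite{Saffar} showed that the gain from correlated inputs disappears when the maximal offset tends to infinity.

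The asynchronous cognitive MAC (ACMAC) was introduced by Yemini, Somekh-Baruch and Leshem \cite{YSL}, alongside their study of single-user channels \cite{YSL2}. Their main theorem expresses its capacity region as a multi-letter limit, with no rate of convergence. They also give inner and outer bounds whose auxiliary alphabets grow exponentially with the number $D$ of possible delays, without a general estimate of the distance between the bounds. Their bounds for the Gaussian channel with two delays do not meet, and the explicit outer bound assumes that the uninformed encoder sends independent symbols. Their coding scheme was later applied to cloud radio access networks \cite{Park}. We know of no later improvement of the capacity theorem.

In this paper we determine how closely single-letter expressions describe this region. For every finite-alphabet ACMAC, the single-letter region with conditionally independent inputs is within $O(1/D)$ of the capacity region, with a constant that depends only on the alphabet sizes (Theorem~\ref{th:main}). Under a nondegeneracy condition the gap is also at least a constant times $1/D$ (Theorem~\ref{th:lower}). For no $D\ge2$ is there an exact finite-letter formula, with bounded auxiliary alphabets, that is valid for all channels (Theorem~\ref{th:no}). The Gaussian channel does admit an exact solution (Theorem~\ref{th:gauss}).

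Several of our tools come from earlier work. The converse uses Shearer's inequality \cite{CGFS} to pass to complete bipartite pieces, in the spirit of Kahn \cite{Kahn}, and it quantizes distributions on the square-root scale of universal coding \cite{Rissanen}. Describing the pieces separately gives a gap of order $(\log D)/D$. We remove the logarithm by showing that a change in the local output distribution loses enough rate to pay for its own description. The lower bound perturbs an optimal product distribution, as Noorzad, Effros and Langberg \cite{NEL} do for rate-limited cooperation. Finite-letter formulas of certain kinds were excluded for channels with memory in \cite{Agarwal,BSP}. Khan \cite{Khan} uses non-analyticity to exclude closed forms for one-bit MIMO channels, and o-minimality to bound the number of singular points. Our example rests on the ties between ground states that are familiar from the random-field Ising chain \cite{DVP}. The Gaussian proof follows the circulant method of \cite{HM}.

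Section~\ref{sec:def} fixes the models, and Section~\ref{sec:dm} states the results for the discrete ACMAC. Section~\ref{sec:gauss} treats the Gaussian channel and Section~\ref{sec:acc} treats codeword cognition. Section~\ref{sec:ex} contains the example behind Theorem~\ref{th:no}, and Section~\ref{sec:con} gives concluding remarks. The longer proofs are in the Appendix.

\section{Notation, Definitions, and Assumptions}\label{sec:def}

Logarithms are natural, rates are in nats, and rate regions lie in the nonnegative quadrant. Boldface letters denote sequences, and $\bY_E$ is the restriction of $\bY$ to the index set $E$. Relative entropy is written $\KL(\cdot\|\cdot)$. We use the standard inequality
\begin{equation}\label{eq:hel}
d_H^2(q,q')\triangleq\sum_z\big(\sqrt{q(z)}-\sqrt{q'(z)}\big)^2\le\KL(q\|q').
\end{equation}
The set of delays is $\cD=\{-d_{min},\ldots,d_{max}\}$, where $d_{min},d_{max}\ge0$ and $D=|\cD|\ge2$. Alphabets are finite except for the Gaussian channel.

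\subsection{The Channel Models}

Let $W(y|x_1,x_2)$ be a channel from $\cX_1\times\cX_2$ to $\cY$. Under the delay $d\in\cD$, the output of a block of length $n$ has the law $\prod_{i=1}^nW(y_i|x_{1,i-d},x_{2,i})$. Input symbols with indices outside $\{1,\ldots,n\}$ are arbitrary. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$, and $\bX_1$ is a function of $M_1$.

In the ACMAC, $\bX_2$ is a function of $(M_1,M_2)$. In the asynchronous codeword cognitive MAC (ACC-MAC), it is a function of $(\bX_1,M_2)$. A rate pair is achievable if there is a sequence of codes, not depending on $d$, whose average error probability tends to zero for every $d\in\cD$. The closures of the sets of achievable pairs are denoted by $\cC$ and $\check\cC$, respectively. Clearly $\check\cC\subseteq\cC$.

\subsection{The Known Multi-letter Expression}

For $n\ge D$, let $\cQ_n$ be the union, over all laws of $(\bX_1,\bX_2)$ of length $n$, of the pairs satisfying
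\begin{align*}
R_1+R_2&\le\tfrac1n\min_{d\in\cD}I_d\big(\bX_1,\bX_2;Y_{d_{max}+1}^{n-d_{min}}\big),\\
R_2&\le\tfrac1n\min_{d\in\cD}I_d\big(\bX_2;Y_{d_{max}+1}^{n-d_{min}}\big|\bX_1\big),
\end{align*}
where the subscript indicates the delay. Define $\check\cQ_n$ by adding the constraint $R_1\le H(\bX_1)/n$. For $n<D$ let both regions be $\{(0,0)\}$. Theorems 1 and 4 of \cite{YSL} state that
\begin{equation}\label{eq:ysl}
\cC=\text{closure}\Big(\bigcup_n\cQ_n\Big),\qquad
\check\cC=\text{closure}\Big(\bigcup_n\check\cQ_n\Big).
\end{equation}
We use only the achievability parts of these statements.

\subsection{Finite-letter Formulas}

Fix the alphabets and $\cD$. By a \emph{finite-letter formula} we mean a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed, whose free variables are $R_1,R_2$ and the entries of $W$. This covers every region defined by finitely many information inequalities and Markov conditions on finitely many random variables with fixed finite alphabets. Any fixed number of channel uses is allowed, as are unions and intersections over distributions, closures and convex hulls. Formulas with unbounded auxiliary alphabets, such as those of \cite{Li}, are not covered.

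By Wilkie's theorem \cite{Wilkie}, every subset of $\mathbb R$ that is first-order definable in this structure is a finite union of points and intervals.

\section{Bounds on the Capacity Region of the Discrete ACMAC}\label{sec:dm}

\subsection{Single-letter Inner and Outer Bounds}

For $\delta\ge0$, let $\cS(\delta)$ be the union, over all laws $P_QP_{X_1|Q}P_{X_2|Q}W$ in which $Q$ takes at most three values, of the pairs satisfying
\begin{equation}\label{eq:S}
R_1+R_2\le I(X_1,X_2;Y|Q)+\delta,\qquad R_2\le I(X_2;Y|X_1,Q)+\delta .
\end{equation}

\begin{theorem}\label{th:main}
For every finite-alphabet ACMAC with $D\ge2$ consecutive delays,
\[
\cS(0)\subseteq\cC\subseteq\cS(\delta_D),\qquad
\delta_D=\frac{\min\{40|\cX_1||\cY|,\ 6(|\cX_1|-1)\log D\}}{D}.
\]
\end{theorem}

The proof is given in Appendix~\ref{ap:main}. The constants are not optimized. The second term of the minimum is the smaller one for moderate $D$, while the first gives the correct order, as we show next.

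For $\lambda\in[0,1]$ let
\[
F(\lambda)=\max_{p,r}\big[\lambda I(X_1,X_2;Y)+(1-\lambda)I(X_2;Y|X_1)\big],
\]
where $X_1\sim p$ and $X_2\sim r$ are independent. This is the maximum of $\lambda R_1+R_2$ over $\cS(0)$. Write
\[
w_r(y|x_1)=\sum_{x_2}r(x_2)W(y|x_1,x_2),\qquad q_{p,r}(y)=\sum_{x_1}p(x_1)w_r(y|x_1).
\]

\begin{theorem}\label{th:lower}
Let $(p,r)$ attain $F(\lambda)$. On the support of $p\times r$ define
\[
\gamma(x_1,x_2)=\lambda\KL\big(W(\cdot|x_1,x_2)\|q_{p,r}\big)+(1-\lambda)\KL\big(W(\cdot|x_1,x_2)\|w_r(\cdot|x_1)\big)-F(\lambda).
\]
Let $V$ be the variance of $\gamma$ under $p\times r$, and let $M=\max\{2,\max|\gamma|\}$. Then, for every $D\ge2$,
\[
\frac{V}{2MD}\le\max_{(R_1,R_2)\in\cC}(\lambda R_1+R_2)-F(\lambda)\le\frac{40|\cX_1||\cY|}{D}.
\]
\end{theorem}

The proof is given in Appendix~\ref{ap:lower}.

\begin{remark}
For the binary adder channel $Y=X_1+X_2$ and $\lambda=1$, uniform inputs are optimal and $\gamma=\pm\frac12\log2$. Its sum capacity therefore exceeds $\frac32\log2$ by at least $(\log2)^2/(16D)$ and at most $240/D$. Some condition such as $V>0$ is needed, since the gap is zero for the modulo-two adder channel.
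\end{remark}

\subsection{Finite-letter Expressions}

A standard subadditivity argument, given in Appendix~\ref{ap:n}, provides a rate of convergence in (\ref{eq:ysl}) for fixed $D$.

\begin{proposition}\label{pr:n}
For $n\ge D$, we have $\cQ_n\subseteq\cC\subseteq\frac{n}{n-D+1}\cQ_n$.
\end{proposition}

This estimate deteriorates as $D$ grows. Theorem~\ref{th:main} removes the dependence on $D$.

\begin{corollary}\label{co:unif}
For all $n\ge1$ and $D\ge2$, the region $\cS(0)\cup\cQ_n$ is contained in $\cC$, and every point of $\cC$ is within $\sqrt{40|\cX_1||\cY|\log|\cY|/n}$ of it in the maximum norm.
\end{corollary}

\begin{IEEEproof}
Let $(R_1,R_2)\in\cC$. Both rates are at most $\log|\cY|$. Hence the distance to $\cQ_n$ is at most $D\log|\cY|/n$, by Proposition~\ref{pr:n} if $n\ge D$ and trivially otherwise. By Theorem~\ref{th:main}, $((R_1-\delta_D)^+,(R_2-\delta_D)^+)\in\cS(0)$. The smaller of the two distances is at most their geometric mean.
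\end{IEEEproof}

No other choice of finite-letter expression makes the error vanish for all channels.

\begin{theorem}\label{th:no}
Fix $D\ge2$, $|\cX_1|=4$, $|\cX_2|=6$ and $|\cY|=4$. No finite-letter formula describes $\cC$ for all channels $W$ with these alphabets.
\end{theorem}

This theorem is proved in Section~\ref{sec:ex}.

\section{The Capacity Region of the Gaussian ACMAC}\label{sec:gauss}

Let $Y_i=X_{1,i-d}+X_{2,i}+Z_i$, where the $Z_i$ are independent standard normal variables. Every codeword of user $j$ has average power at most $P_j>0$. For a function $f$ on $[0,\pi]$, write $\langle f\rangle=\frac1\pi\int_0^\pi f(\omega)\,d\omega$.

\begin{theorem}\label{th:gauss}
The capacity region of the Gaussian ACMAC is the closure of the set of pairs satisfying
\begin{equation}\label{eq:G}
R_1+R_2\le\min_{d\in\cD}\tfrac12\big\langle\log\big(1+s+|ue^{-\mathrm id\omega}+v|^2\big)\big\rangle,\qquad
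R_2\le\tfrac12\langle\log(1+s)\rangle
\end{equation}
for some measurable $u,s:[0,\pi]\to[0,\infty)$ and $v:[0,\pi]\to\mathbb C$ with $\langle u^2\rangle\le P_1$ and $\langle|v|^2+s\rangle\le P_2$.
\end{theorem}

The proof is given in Appendix~\ref{ap:gauss}. For the delay set considered in \cite{YSL}, the optimization over spectra can be carried out.

\begin{proposition}\label{pr:two}
Let $\cD=\{0,1\}$, $0<\lambda\le1$ and $c=\cos(\omega/2)$. For $\mu_1,\mu_2>0$ and $0\le\omega<\pi$ put
\begin{gather*}
g=\frac12\left[\frac1{\mu_1}+\frac1{\mu_2}+\sqrt{\Big(\frac1{\mu_1}-\frac1{\mu_2}\Big)^2+\frac{4c^2}{\mu_1\mu_2}}\,\right],\\
T=\max\Big\{1,\lambda g,\frac1{\mu_2}\Big\},\qquad
S=\max\Big\{1,\min\Big\{\frac{1-\lambda}{\mu_2-1/g},\frac1{\mu_2}\Big\}\Big\}.
\end{gather*}
The maximum of $\lambda R_1+R_2$ over the capacity region is
\[
\frac12\inf_{\mu_1,\mu_2>0}\Big\{\mu_1P_1+\mu_2P_2+\Big\langle\lambda\log T+(1-\lambda)\log S-\mu_2(S-1)-\frac{T-S}{g}\Big\rangle\Big\}.
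\]
If $P_1=P_2=P\ge\frac12-\frac1\pi$, the sum capacity is
\begin{equation}\label{eq:cat}
\frac12\log\Big(P+\frac1\pi\Big)+\frac{2G}{\pi},
\end{equation}
where $G=0.9159\ldots$ is Catalan's constant.
\end{proposition}

\begin{IEEEproof}
Write $v=|v|e^{\mathrm i\phi}$. The average of $\cos(\phi+d\omega)$ over $d=0,1$ is at most $c$, and both terms equal $c$ when $\phi=-\omega/2$. By concavity of the logarithm this phase is optimal in (\ref{eq:G}). The sum-rate bound becomes $\frac12\langle\log(1+s+t)\rangle$, where $t=u^2+|v|^2+2cu|v|$.

We must therefore maximize $\langle\lambda\log(1+s+t)+(1-\lambda)\log(1+s)\rangle$. This functional is concave in $(u^2,|v|^2,s)$, and the two linear constraints are strictly feasible, so Lagrange duality holds. The multipliers $\mu_1,\mu_2$ are positive because the maximum is unbounded in each power.

For given $t$, the least value of $\mu_1u^2+\mu_2|v|^2$ is $t/g$. Indeed, $g$ is the Perron eigenvalue of the symmetric matrix with diagonal $(1/\mu_1,1/\mu_2)$ and off-diagonal entry $c/\sqrt{\mu_1\mu_2}$. In particular, $g>1/\mu_2$. With $S=1+s$ and $T=S+t$, it remains to maximize
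\[
\big[\lambda\log T-T/g\big]+\big[(1-\lambda)\log S-(\mu_2-1/g)S\big]\quad\text{over }T\ge S\ge1 .
\]
The separate maximizers $\lambda g$ and $(1-\lambda)/(\mu_2-1/g)$ are correctly ordered exactly when $\lambda g\ge1/\mu_2$. In that case each is raised to $1$ if necessary. Otherwise $T=S=\max\{1,1/\mu_2\}$. This gives the first formula.

For equal powers, $s+t\le(1+c)(u^2+|v|^2+s)$, with equality when $s=0$ and $u=|v|$. The sum capacity is thus found by water-filling the power $2P$ over the gain $1+c$. Since $\langle1/(1+c)\rangle=2/\pi$, the water level is $2P+2/\pi$ whenever this number is at least $1$. Now (\ref{eq:cat}) follows from $\langle\log(1+c)\rangle=4G/\pi-\log2$.
\end{IEEEproof}

For large $P$, (\ref{eq:cat}) corresponds to a received power of $e^{4G/\pi}P\approx3.21P$. The corresponding values are $2P$ without cognition, $(8-4\sqrt2)P\approx2.34P$ for the inner bound of \cite[Proposition 2]{YSL}, and $4P$ with perfect synchronization.

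\section{Bounds on the Capacity Region of the Discrete ACC-MAC}\label{sec:acc}

Define $\check\cS(\delta)$ by adding the constraint $R_1\le H(X_1|Q)+\delta$ to (\ref{eq:S}).

\begin{theorem}\label{th:acc}
Theorems~\ref{th:main}--\ref{th:no}, Proposition~\ref{pr:n} and Corollary~\ref{co:unif} hold for the finite-alphabet ACC-MAC, with $\cC,\cS,\cQ_n$ replaced by $\check\cC,\check\cS,\check\cQ_n$ and with the same constants.
\end{theorem}

The proofs in the Appendix treat the two models together. The proofs of Corollary~\ref{co:unif} and Theorem~\ref{th:no} then apply without change.

\section{An Example -- A Sum Capacity with Infinitely Many Corners}\label{sec:ex}

Let $J=1/(2D+2)$ and $0<\theta<J$. The inputs are $X_1=(A,S)\in\{0,1\}^2$ and $X_2=(B,T)\in\{0,1,*\}\times\{0,1\}$, and the output is
\[
Y=(A,\ T\oplus Z).
\]
Given the inputs, $Z$ is Bernoulli with the parameter in $[0,\frac12]$ for which its entropy equals
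\begin{equation}\label{eq:cost}
\theta\,\mathbf 1_{\{S\ne A\}}+J\,\mathbf 1_{\{B=*\}}+DJ\,\mathbf 1_{\{B=1-S\}} .
\end{equation}
This number is less than $\log 2$, so a channel $W_\theta$ is well defined. The first term penalizes disagreement between the hidden bit $S$ and the visible bit $A$. Because the delay is unknown, the other two terms penalize changes of $S$ in time. The encoders must compromise between these penalties, and the best compromise changes at infinitely many values of $\theta$.

\begin{proposition}\label{pr:ex}
The ACMAC and the ACC-MAC defined by $W_\theta$ have the same sum capacity $C(\theta)$. It is convex on $(0,J)$, and it is not differentiable at $\theta=2(D-1)J/k$ for any integer $k>2(D-1)$.
\end{proposition}

The proof is given in Appendix~\ref{ap:ex}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:no}]
The map $\theta\mapsto W_\theta$ is definable over $(\mathbb R,+,\cdot,<,\exp)$. A finite-letter formula would therefore make $C(\theta)$ definable, and with it the set of points at which $C$ is not differentiable. By Proposition~\ref{pr:ex} this set is infinite, and by convexity it is countable. This contradicts Wilkie's theorem.
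\end{IEEEproof}

\section{Conclusion}\label{sec:con}

For finite alphabets and $D$ consecutive delays, we showed that the capacity regions of the ACMAC and the ACC-MAC are within $O(1/D)$ of single-letter regions. This order cannot be improved for these regions in general, and no finite-letter formula is exact for all channels. We also found the capacity region of the Gaussian ACMAC. We have not determined the coefficient of $1/D$, nor whether the $O(1/D)$ bound holds for arbitrary sets of $D$ delays.

\appendix

\subsection{Auxiliary Lemmas}

We work with a cyclic version of the channel. Let $\bX=(\bX_1,\bX_2)$ be indexed by $\mathbb Z_n$ and have law $P$. Let $\bY^d$ have the conditional law $\prod_iW(y_i|x_{1,i-d},x_{2,i})$, with indices taken modulo $n$. Put
\[
\alpha(P)=\tfrac1n\min_{d\in\cD}I(\bX;\bY^d),\qquad
\beta(P)=\tfrac1n\min_{d\in\cD}I(\bX_2;\bY^d|\bX_1).
\]

\begin{lemma}\label{le:cyc}
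(i) If $(R_1,R_2)$ is achievable, then for all large $n$ there are laws $P$ with $R_1+R_2\le\alpha(P)+o(1)$ and $R_2\le\beta(P)+o(1)$. For the ACC-MAC, these laws also satisfy $R_1\le H(\bX_1)/n+o(1)$.

(ii) For $n\ge D$ and every $P$, the pair $(\alpha(P)-\beta(P),\beta(P))$ is within $D\log|\cY|/n$ of $\check\cC$ in the maximum norm.
\end{lemma}

\begin{IEEEproof}
(i) Append $D$ copies of a fixed letter to the codewords of a code of length $n-D$. The first $n-D$ cyclic outputs are then an admissible output of the original channel. Apply Fano's inequality together with $I(M_1,M_2;\bY^d)\le I(\bX;\bY^d)$ and
\[
I(M_2;\bY^d|M_1)\le H(\bY^d|\bX_1)-H(\bY^d|\bX)=I(\bX_2;\bY^d|\bX_1).
\]
In the ACC-MAC, $M_1-\bX_1-\bY^d$ is a Markov chain, so $I(M_1;\bY^d)\le H(\bX_1)$.

(ii) The chain rule gives $0\le\alpha-\beta\le H(\bX_1)/n$. Deleting the first $d_{max}$ and the last $d_{min}$ outputs lowers each mutual information by at most $D\log|\cY|$. Hence, if both coordinates are reduced by $D\log|\cY|/n$ and replaced by their positive parts, the pair lies in $\check\cQ_n\subseteq\check\cC$.
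\end{IEEEproof}

\begin{lemma}\label{le:sh}
If the sets $E_s\subseteq\mathbb Z_n$ cover each index exactly $m$ times, then
\begin{gather*}
mI(\bX;\bY^d)\le\sum_sI(\bX;\bY^d_{E_s}),\qquad
mI(\bX_2;\bY^d|\bX_1)\le\sum_sI(\bX_2;\bY^d_{E_s}|\bX_1),\\
mH(\bX_1)\le\sum_sH(\bX_{1,E_s}).
\end{gather*}
\end{lemma}

\begin{IEEEproof}
The last inequality is Shearer's \cite{CGFS}. For the others, apply it to $H(\bY^d)$ and $H(\bY^d|\bX_1)$, and use $H(\bY^d_E|\bX)=\sum_{i\in E}H(Y^d_i|\bX)$.
\end{IEEEproof}

Fix weights $\lambda_1,\lambda_2,\lambda_3\ge0$ with sum $1$. For independent $X_1\sim p$ and $X_2\sim r$, let
\[
f(p,r)=\lambda_1I(X_1,X_2;Y)+\lambda_2I(X_2;Y|X_1)+\lambda_3H(X_1),\qquad F=\max_{p,r}f(p,r).
\]
For each $p$ fix a maximizer $r^*(p)$ of $f(p,\cdot)$, and for each $r$ fix a maximizer $p^*(r)$ of $f(\cdot,r)$. Terms of weight zero are omitted throughout.

\begin{lemma}\label{le:st}
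With $r^*=r^*(p)$ and $p^*=p^*(r)$,
\begin{align}
\lambda_1d_H^2(q_{p,r},q_{p,r^*})+\lambda_2\sum_{x_1}p(x_1)d_H^2\big(w_r(\cdot|x_1),w_{r^*}(\cdot|x_1)\big)&\le F-f(p,r),\label{eq:st1}\\
\lambda_1d_H^2(q_{p,r},q_{p^*,r})+\lambda_3d_H^2(p,p^*)&\le F-f(p,r).\label{eq:st2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $T$ be Bernoulli$(t)$. Draw $X_2$ from $r$ if $T=1$ and from $r^*$ otherwise, and draw $X_1\sim p$ independently. With $r_t=tr+(1-t)r^*$, the chain rule gives
\[
f(p,r^*)\ge f(p,r_t)=tf(p,r)+(1-t)f(p,r^*)+\lambda_1I(T;Y)+\lambda_2I(T;Y|X_1).
\]
By (\ref{eq:hel}), $I(T;Y)\ge t\,\KL(q_{p,r}\|q_{p,r_t})\ge t\,d_H^2(q_{p,r},q_{p,r_t})$, and the same holds conditionally on $X_1$. Rearrange, divide by $t$, and let $t\to0$. Since $f(p,r^*)\le F$, this gives (\ref{eq:st1}).

For (\ref{eq:st2}), let $T$ select between $p$ and $p^*$ instead. The term $I(X_2;Y|X_1)$ is linear in $p$, and the additional terms are $\lambda_1I(T;Y)+\lambda_3I(T;X_1)$. The rest of the argument is the same.
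\end{IEEEproof}

For $\xi\ge0$ write $[\xi]=\lfloor\xi\rfloor+1$.

\begin{lemma}\label{le:q}
(i) Let $q$ be a distribution on $k$ points and let $m\ge0$. Put $u_z=[\sqrt{mq(z)}]$ and $\hat q(z)=u_z^2/\sum_{z'}u_{z'}^2$. Then $m\,\KL(q\|\hat q)\le2k$.

(ii) Let $\xi,\xi'\ge0$ be finite-valued random variables, and let the random variable $U$ determine either $\xi'$ or $[\xi']$. Then
\[
H([\xi]\,|\,U)\le\tfrac1{15}\E(\xi-\xi')^2+\tfrac52 .
\]
\end{lemma}

\begin{IEEEproof}
(i) Assume $m>0$ and put $\xi_z=\sqrt{mq(z)}$. Since $m\log(\sum u_z^2/m)\le\sum u_z^2-m$,
\[
m\,\KL(q\|\hat q)\le\sum_z\big(\xi_z^2\log(\xi_z^2/u_z^2)+u_z^2-\xi_z^2\big).
\]
As a function of $u\ge\xi$, a summand vanishes at $u=\xi$ and has derivative $2(u^2-\xi^2)/u\le4(u-\xi)$. It is therefore at most $2(u_z-\xi_z)^2\le2$.

(ii) Let $v$ be the one of $\xi',[\xi']$ that $U$ determines. Then $|[\xi]-v|\le|\xi-\xi'|+1$. Compare the conditional law of $[\xi]$ with the law on $\mathbb Z$ proportional to $e^{-(j-v)^2/30}$. Its normalizing sum is at most $1+\sqrt{30\pi}$, so
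\[
H([\xi]\,|\,U)\le\tfrac1{30}\big(2\E(\xi-\xi')^2+2\big)+\log(1+\sqrt{30\pi}).
\]
The constant terms add up to less than $2.44$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

\begin{IEEEproof}[Achievability]
Divide a long block into at most three intervals, in proportions tending to $P_Q$. In the interval belonging to $q$, draw all letters independently from $P_{X_1|Q=q}$ and $P_{X_2|Q=q}$. Only $O(D)$ outputs involve two intervals. By (\ref{eq:ysl}), $\cS(0)\subseteq\cC$ and $\check\cS(0)\subseteq\check\cC$.
\end{IEEEproof}

\begin{IEEEproof}[Converse]
Let $\ell=\lfloor(D+1)/3\rfloor$, so that $D/4\le\ell\le D-1$, and let $n\ge3\ell$ be a multiple of $\ell$. We prove that, uniformly in the input law $P$,
\begin{equation}\label{eq:goal}
\lambda_1\alpha(P)+\lambda_2\beta(P)+\lambda_3H(\bX_1)/n\le F+\delta_D+O(1/n).
\end{equation}
A cyclic shift of $\bX_1$ translates $\cD$. We may thus assume that $\cD$ contains the $3\ell-1$ integers $-\ell+1,\ldots,2\ell-1$. Sums over $d$ in this proof run over these integers.

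\textbf{Step 1: Covering by squares.}
For an offset $s\in\{0,\ldots,\ell-1\}$, partition $\mathbb Z_n$ into the blocks $B_t=s+t\ell+\{0,\ldots,\ell-1\}$. Consider the $N=2n/\ell$ disjoint squares
\[
\Gamma_{2t}=B_t\times B_t,\qquad\Gamma_{2t+1}=B_t\times B_{t+1},\qquad0\le t<n/\ell .
\]
The first coordinate indexes $\bX_1$ and the second indexes $\bX_2$. Consecutive squares share their first side or their second side.

Let $E_{d,s}$ be the set of $i$ such that $(i-d,i)$ lies in a square. Increasing $s$ by one, modulo $\ell$, translates the union of the squares by $(1,1)$. For fixed $d$, the sets $E_{d,s}$ therefore cover every index the same number $m_d$ of times. Counting cells gives $n\sum_dm_d=\ell N\ell^2$, that is, $\sum_dm_d=2\ell^2$. For a given offset put
\[
T_1=\sum_dI(\bX;\bY^d_{E_{d,s}}),\quad
T_2=\sum_dI(\bX_2;\bY^d_{E_{d,s}}|\bX_1),\quad
T_3=\sum_dH(\bX_{1,E_{d,s}-d}).
\]
By Lemma~\ref{le:sh}, the left side of (\ref{eq:goal}) is at most the average over $s$ of $\sum_j\lambda_jT_j/(N\ell^2)$. It suffices to bound this ratio for a fixed $s$.

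\textbf{Step 2: Reduction to product distributions.}
Let $p_\tau$ and $r_\tau$ be the random types of $\bX_1$ and $\bX_2$ on the two sides of $\Gamma_\tau$, and let $q_\tau=q_{p_\tau,r_\tau}$. The input pairs in the cells of $\Gamma_\tau$ have joint type exactly $p_\tau\times r_\tau$.

Let $U_1,U_2,U_3$ be functions of $\bX$ that determine, respectively, distributions $\hat q_\tau$, $\hat w_\tau(\cdot|x_1)$ and $\hat p_\tau$ for all $\tau$. We have $I(\bX;\bY^d_E)\le H(U_1)+I(\bX;\bY^d_E|U_1)$. The last term is at most the expected divergence of the channel law from any product distribution determined by $U_1$. We use the factor $\hat q_\tau$ for an output whose cell lies in $\Gamma_\tau$. In the sum over $d$, each cell occurs once and there are fewer than $3\ell$ delays. Treating $T_2$ and $T_3$ in the same way, we obtain
\begin{equation}\label{eq:two}
\sum_j\lambda_jT_j\le3\ell L+\ell^2\sum_\tau\E\,\Phi_\tau,
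\end{equation}
where $L=\lambda_1H(U_1)+\lambda_2H(U_2|\bX_1)+\lambda_3H(U_3)$ and
\begin{align*}
\Phi_\tau=\sum_{x_1,x_2}p_\tau(x_1)r_\tau(x_2)\Big(&\lambda_1\KL\big(W(\cdot|x_1,x_2)\|\hat q_\tau\big)\\
&+\lambda_2\KL\big(W(\cdot|x_1,x_2)\|\hat w_\tau(\cdot|x_1)\big)-\lambda_3\log\hat p_\tau(x_1)\Big).
\end{align*}
Expanding the logarithms gives
\begin{equation}\label{eq:phi}
\Phi_\tau=f(p_\tau,r_\tau)+\lambda_1\KL(q_\tau\|\hat q_\tau)+\lambda_2\sum_{x_1}p_\tau(x_1)\KL\big(w_{r_\tau}(\cdot|x_1)\|\hat w_\tau(\cdot|x_1)\big)+\lambda_3\KL(p_\tau\|\hat p_\tau).
\end{equation}

\textbf{Step 3: The bound with a logarithm.}
Let each $U_j$ be the list $U$ of the types of the $n/\ell$ blocks of $\bX_1$. Then $L\le(n/\ell)(|\cX_1|-1)\log(\ell+1)$. Put $\bar r_\tau=\E[r_\tau|U]$, and choose $\hat q_\tau=q_{p_\tau,\bar r_\tau}$, $\hat w_\tau=w_{\bar r_\tau}$ and $\hat p_\tau=p_\tau$. Given $U$, the quantity $\Phi_\tau$ is linear in $r_\tau$, so $\E[\Phi_\tau|U]=f(p_\tau,\bar r_\tau)\le F$. By (\ref{eq:two}),
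\[
\frac{\sum_j\lambda_jT_j}{N\ell^2}\le F+\frac{3(|\cX_1|-1)\log(\ell+1)}{2\ell}\le F+\frac{6(|\cX_1|-1)\log D}{D}.
\]

\textbf{Step 4: Removing the logarithm.}
Let $\kappa=|\cX_1||\cY|$ and $\sigma_\tau=F-f(p_\tau,r_\tau)\ge0$. This time let $U_1,U_2,U_3$ be the arrays of integers
\[
\big[\sqrt{\ell q_\tau(y)}\,\big],\qquad
\big[\sqrt{\ell p_\tau(x_1)w_{r_\tau}(y|x_1)}\,\big],\qquad
\big[\sqrt{\ell p_\tau(x_1)}\,\big].
\]
Each has at most $\kappa$ entries per square. Define the distributions $\hat q_\tau,\hat w_\tau,\hat p_\tau$ as in Lemma~\ref{le:q}(i), with $m=\ell p_\tau(x_1)$ for $\hat w_\tau(\cdot|x_1)$ and $m=\ell$ for the others. By (\ref{eq:phi}),
\begin{equation}\label{eq:phib}
\Phi_\tau\le F-\sigma_\tau+2\kappa/\ell .
\end{equation}

To bound $L$, we first note that
\begin{equation}\label{eq:adj}
\lambda_1d_H^2(q_\tau,q_{\tau-1})+\lambda_3d_H^2(p_\tau,p_{\tau-1})\le2(\sigma_\tau+\sigma_{\tau-1}).
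\end{equation}
If the two squares share their first side, then $p_\tau=p_{\tau-1}$, and (\ref{eq:adj}) follows from (\ref{eq:st1}) and the triangle inequality for $d_H$ through $q_{p_\tau,r^*(p_\tau)}$. Otherwise $r_\tau=r_{\tau-1}$, and it follows in the same way from (\ref{eq:st2}), through $q_{p^*(r_\tau),r_\tau}$ and $p^*(r_\tau)$.

For $\tau\ge1$, apply Lemma~\ref{le:q}(ii) to each entry of $U_1$ and $U_3$, conditioned on the corresponding entry for $\tau-1$. By (\ref{eq:adj}), the weighted sum of the terms $(\xi-\xi')^2$ for square $\tau$ is at most $2\ell(\sigma_\tau+\sigma_{\tau-1})$. The entries for $\tau=0$ have entropy bounded independently of $n$.

For the entries of $U_2$, use $\xi'=\sqrt{\ell p_\tau(x_1)w_{r^*(p_\tau)}(y|x_1)}$, which is a function of $\bX_1$. By (\ref{eq:st1}), the corresponding weighted sum is at most $\ell\sigma_\tau$. The chain rule now gives
\begin{equation}\label{eq:L}
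L\le\frac52\kappa N+\frac{(4+1)\ell}{15}\sum_\tau\E\sigma_\tau+O(1).
\end{equation}
When (\ref{eq:phib}) and (\ref{eq:L}) are substituted in (\ref{eq:two}), the terms containing $\sigma_\tau$ cancel. What remains is
\[
\frac{\sum_j\lambda_jT_j}{N\ell^2}\le F+\frac{19\kappa}{2\ell}+O(1/n)\le F+\frac{40\kappa}{D}+O(1/n).
\]
Together with Step 3, this proves (\ref{eq:goal}).

\textbf{Step 5: The rate region.}
By Lemma~\ref{le:cyc}(i) and (\ref{eq:goal}), every $(R_1,R_2)\in\check\cC$ satisfies
\[
\lambda_1(R_1+R_2-\delta_D)+\lambda_2(R_2-\delta_D)+\lambda_3(R_1-\delta_D)\le F
\]
for all weights. The triples $(I(X_1,X_2;Y),I(X_2;Y|X_1),H(X_1))$ obtained from independent inputs form a compact connected subset of $\mathbb R^3$. By the separating hyperplane theorem, some point of its convex hull dominates $(R_1+R_2-\delta_D,R_2-\delta_D,R_1-\delta_D)$. By the Fenchel--Eggleston theorem \cite[Appendix A]{EK}, that point is a mixture of at most three triples. Hence $\check\cC\subseteq\check\cS(\delta_D)$. For the ACMAC, take $\lambda_3=0$ and omit the third coordinate.
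\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

The upper bound follows from Theorem~\ref{th:main}. For the lower bound, note that $\gamma$ has mean zero under $p\times r$, so $V=\E\gamma^2$. Let $\Delta$ be a perturbation of $r$ that sums to zero and vanishes off the support of $r$. The derivative of the objective in this direction is $\sum p(x_1)\Delta(x_2)\gamma(x_1,x_2)$, and it vanishes at a maximizer. The same argument applies to $p$. Thus, on the supports,
\begin{equation}\label{eq:cent}
\sum_{x_1}p(x_1)\gamma(x_1,x_2)=0,\qquad\sum_{x_2}r(x_2)\gamma(x_1,x_2)=0 .
\end{equation}

Let $\epsilon=1/(MD)$ and $n\ge D$. Draw $\bX_1$ i.i.d.\ from $p$. Given $\bX_1$, draw the $X_{2,i}$ independently from
\[
r(x_2)\Big(1+\epsilon\sum_{d\in\cD}\gamma(X_{1,i-d},x_2)\Big).
\]
This is a distribution, by (\ref{eq:cent}) and the choice of $\epsilon$. Call the joint law $P$. By (\ref{eq:cent}), for every $d\in\cD$ the pair $(X_{1,i-d},X_{2,i})$ has the law $p(x_1)r(x_2)(1+\epsilon\gamma(x_1,x_2))$. For fixed $x_2$, the $D$ summands above are independent and centered. Bounding relative entropy by the $\chi^2$ divergence therefore gives
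\[
\KL(P\|p^n\times r^n)\le n\epsilon^2DV .
\]
Moreover,
\begin{align*}
I(\bX;\bY^d)&=\sum_i\E\,\KL\big(W(\cdot|X_{1,i-d},X_{2,i})\|q_{p,r}\big)-K_1,\\
I(\bX_2;\bY^d|\bX_1)&=\sum_i\E\,\KL\big(W(\cdot|X_{1,i-d},X_{2,i})\|w_r(\cdot|X_{1,i-d})\big)-K_2 .
\end{align*}
Here $K_1$ and $K_2$ are the divergences of the laws of $\bY^d$ and of $(\bX_1,\bY^d)$ under $P$ from their laws under $p^n\times r^n$. By data processing, both are at most $n\epsilon^2DV$. The two sums do not depend on $d$, so
\[
\lambda\alpha(P)+(1-\lambda)\beta(P)\ge F(\lambda)+\epsilon V-\epsilon^2DV\ge F(\lambda)+\frac{V}{2MD}.
\]
Lemma~\ref{le:cyc}(ii), with $n\to\infty$, completes the proof for both models. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:n}}\label{ap:n}

The first inclusion is part of (\ref{eq:ysl}). For an achievable pair, take the law given by Lemma~\ref{le:cyc}(i) with a large length $N$. Let $\bar P$ be the average of its marginals on the $N$ windows $s+\{1,\ldots,n\}$.

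The sets $E_s=s+\{d_{max}+1,\ldots,n-d_{min}\}$ cover each index $m=n-D+1$ times, and $\bY^d_{E_s}$ depends only on the inputs in window $s$. Apply Lemma~\ref{le:sh}, and drop the conditioning on the letters of $\bX_1$ outside the window, which can only increase the bound. Both mutual informations in the definition of $\cQ_n$ are concave in the joint input law. Hence $m(R_1+R_2)$ and $mR_2$ are bounded, up to $o(1)$ and for every $d$, by their values at $\bar P$.

For the ACC-MAC, the same lemma applied to the windows bounds $nR_1$, and hence $mR_1$, by the entropy of the first marginal of $\bar P$, up to $o(1)$. Let $N\to\infty$ along a subsequence on which $\bar P$ converges. Then $\frac mn(R_1,R_2)$ lies in $\cQ_n$, or in $\check\cQ_n$, respectively. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:gauss}}\label{ap:gauss}

\begin{IEEEproof}[Achievability]
The function $x\mapsto\log(1+\|x\|^2)$ is Lipschitz, so the bounds in (\ref{eq:G}) are continuous under $L^2$ convergence of $(u,v,\sqrt s)$. We may thus assume that these functions are continuous and that the power constraints hold strictly.

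Let $\omega_k=2\pi k/m$. Let $\mathsf U,\mathsf V,\mathsf S$ be the real $m\times m$ circulant matrices whose eigenvalues are $u(\omega_k),v(\omega_k),\sqrt{s(\omega_k)}$ for $0<k<m/2$, the conjugate values at $-k$, and zero at the remaining frequencies. For independent standard normal vectors $\mathbf G_1,\mathbf G_2$, set
\[
\bX_1=\mathsf U\mathbf G_1,\qquad\bX_2=\mathsf V\mathbf G_1+\mathsf S\mathbf G_2 .
\]
Encoder 1 extends each such block periodically by $D$ letters on either side, and encoder 2 is silent during these letters. All coordinates of $\bX_1$ have the same variance, so the extension does not increase the average power. The receiver keeps the $m$ central outputs of each block. It learns $d$ from $o(n)$ training symbols, as in \cite{YSL}.

The result is a memoryless vector channel from $(\mathbf G_1,\mathbf G_2)$ to the cyclic output $\bY^d$. Use superposition coding \cite{SW,EK}, with the $\mathbf G_1$ codewords indexed by $M_1$ and the $\mathbf G_2$ codewords by $(M_1,M_2)$. The expected error probability, summed over $d\in\cD$, vanishes if
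\[
(m+2D)(R_1+R_2)<\min_dI(\mathbf G_1,\mathbf G_2;\bY^d),\qquad
(m+2D)R_2<\min_dI(\mathbf G_2;\bY^d|\mathbf G_1).
\]
For large $m$, a codeword violates its power constraint with probability tending to zero in the number of blocks. Such codewords are replaced by zero. All the matrices are diagonal in the Fourier basis, so the mutual informations divided by $m$ are Riemann sums for (\ref{eq:G}). Let $m\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Converse]
Lemma~\ref{le:cyc}(i) holds with zero padding and differential entropies. Let $\hat X_{j,k}$ be the unitary discrete Fourier transform of $\bX_j$ at $\omega_k=2\pi k/n$. Put
\[
u_k^2=\E|\hat X_{1,k}|^2,\quad l_k=u_k^{-2}\,\E\big[\hat X_{2,k}\hat X_{1,k}^*\big],\quad v_k=l_ku_k,\quad s_k=\E|\hat X_{2,k}-l_k\hat X_{1,k}|^2,
\]
with $l_k=0$ if $u_k=0$. By Parseval's identity, the averages of $u_k^2$ and of $|v_k|^2+s_k$ are at most $P_1$ and $P_2$. The Gaussian bound on entropy and Hadamard's inequality in the Fourier basis give
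\[
I(\bX;\bY^d)\le\tfrac12\sum_k\log\big(1+s_k+|u_ke^{-\mathrm id\omega_k}+v_k|^2\big).
\]
Since $l_{-k}=l_k^*$, the circulant matrix $\mathsf L$ with eigenvalues $l_k$ is real. The same two inequalities give
\[
I(\bX_2;\bY^d|\bX_1)\le h(\bX_2-\mathsf L\bX_1+\mathbf Z)-h(\mathbf Z)\le\tfrac12\sum_k\log(1+s_k).
\]
The terms with indices $k$ and $-k$ are equal. Define step functions $u,v,s$ on $[0,\pi]$ by taking the values at the nearest $\omega_k\in[0,\pi]$. They satisfy the power constraints. Replacing $\omega_k$ by $\omega$ in the exponential changes the first logarithm by at most $2u|v|D\pi/n$, whose average is at most $(P_1+P_2)D\pi/n$. Thus (\ref{eq:G}) holds up to $o(1)$, and the rate pair lies in the stated closure.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:ex}}\label{ap:ex}

\textit{Part I: A formula for the sum capacity.}
By Lemma~\ref{le:cyc}, both sum capacities equal $\lim_n\max_P\alpha(P)$. Call a set of $D$ consecutive indices of $\mathbb Z_n$ a window. For $\bs\in\{0,1\}^n$, let $\nu(\bs)$ be the number of windows on which $\bs$ is not constant. With $|\ba-\bs|$ denoting Hamming distance, put
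\begin{equation}\label{eq:en}
e_\theta(\ba)=\min_{\bs}\big(\theta|\ba-\bs|+J\nu(\bs)\big),\qquad
\Xi_n(\theta)=\sum_{\ba\in\{0,1\}^n}\exp(-e_\theta(\ba)).
\end{equation}

The entropy $H(\bY^d|\bX)$ is the expected sum of (\ref{eq:cost}) over the $n$ channel uses. If $\mathbf S$ is not constant on the window $i-\cD$, then the average over $d$ of the last two terms of (\ref{eq:cost}) at time $i$ is at least $J$, whatever the value of $B_i$. The average of $H(\bY^d|\bX)$ over $d$ is therefore at least $\E e_\theta(\mathbf A)$. Also, $H(\bY^d)\le H(\mathbf A)+n\log2$. Hence
\[
n\alpha(P)\le n\log2+H(\mathbf A)-\E e_\theta(\mathbf A)\le n\log2+\log\Xi_n(\theta).
\]

Equality holds for the following input. Draw $\mathbf A$ from $\pi_\theta(\ba)=\exp(-e_\theta(\ba))/\Xi_n(\theta)$, and let $\mathbf S$ be a minimizer in (\ref{eq:en}). Let $B_i$ be the value of $\mathbf S$ on $i-\cD$ if it is constant there, and $*$ otherwise. Let $\mathbf T$ be uniform and independent of the rest. Therefore
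\begin{equation}\label{eq:C}
C(\theta)=\log2+\lim_{n\to\infty}\tfrac1n\log\Xi_n(\theta).
\end{equation}
Each $-e_\theta(\ba)$ is convex in $\theta$, so $\log\Xi_n$ and $C$ are convex.

\textit{Part II: Ties between minimizers.}
Fix $k>2(D-1)$ and $\theta=2(D-1)J/k<J$. Let $L=(k+1)D$ and $m=2L+k$, and fix $\lfloor n/m\rfloor$ disjoint intervals of length $m$. Call such an interval \emph{marked} if $\ba$ equals $0^L1^k0^L$ on it, and let $\mu(\ba)$ be the number of marked intervals. Let $\bs$ be a minimizer in (\ref{eq:en}).

In each of the two runs $0^L$ of a marked interval, $\bs$ has $D$ consecutive zeros. Otherwise it has at least $k+1$ ones in that run. Setting it to zero on the run would then save at least $(k+1)\theta$ and create at most $2(D-1)$ nonconstant windows, at a cost of at most $k\theta$. This contradicts minimality.

Choose such a block of zeros in each run, and let $\Lambda$ be the interval between the two blocks. The windows that meet $\Lambda$ lie within $\Lambda$ and these blocks. The cost of these windows and of the disagreements in $\Lambda$ thus depends only on $\bs_\Lambda$, and the remaining cost does not depend on $\bs_\Lambda$. We claim that the former cost is at least $k\theta$ for every $\bs_\Lambda$. Let $j$ be the number of ones in $\bs_\Lambda$.
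\begin{itemize}
\item If $j=0$, the cost is $k\theta$.
\item If $0<j<D-1$, the $D-1$ windows that contain the first one and its predecessor are nonconstant. The cost is at least $(k-j)\theta+jJ\ge k\theta$.
\item If $j\ge D-1$, these windows are distinct from the $D-1$ windows that contain the last one and its successor. The cost is at least $2(D-1)J=k\theta$.
\end{itemize}
Both $\bs_\Lambda=\ba_\Lambda$ and $\bs_\Lambda=\mathbf 0$ have cost exactly $k\theta$. Making the first choice in all marked intervals gives a minimizer $\bs^+$, and making the second gives a minimizer $\bs^-$. They satisfy $|\ba-\bs^-|-|\ba-\bs^+|=k\mu(\ba)$. For small $t>0$, use $\bs^+$ at $\theta+t$ and $\bs^-$ at $\theta-t$ to get
\begin{equation}\label{eq:tie}
e_{\theta+t}(\ba)+e_{\theta-t}(\ba)\le2e_\theta(\ba)-tk\mu(\ba).
\end{equation}

\textit{Part III: The corner.}
Changing one letter of $\ba$ changes $e_\theta(\ba)$ by at most $\theta$. Under $\pi_\theta$, each of the fixed intervals is therefore marked with probability at least $(2e^\theta)^{-m}$. Since $\Xi_n(\theta\pm t)/\Xi_n(\theta)=\E_{\pi_\theta}\exp(e_\theta-e_{\theta\pm t})$, Jensen's inequality and (\ref{eq:tie}) give
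\[
\log\Xi_n(\theta+t)+\log\Xi_n(\theta-t)-2\log\Xi_n(\theta)\ge tk\lfloor n/m\rfloor(2e^\theta)^{-m}.
\]
By (\ref{eq:C}), $C(\theta+t)+C(\theta-t)-2C(\theta)\ge t\,(k/m)(2e^\theta)^{-m}$ for all small $t>0$. Hence $C$ is not differentiable at $\theta$. \hfill$\blacksquare$

\end{document}
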